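\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\col}{\operatorname{col}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Distributed Kalman Filter with Exact Correlations: The Worst-Case Communication Rate for Centralized Accuracy under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
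This paper studies what a distributed Kalman filter achieves once the correlations between node estimates are known exactly, so that covariance intersection is no longer needed. Each node of a connected undirected network with $N$ nodes and diameter $D$ broadcasts only its conditional mean of the current state, given all that it has measured and received. The gains are computed from the global model. For linear Gaussian systems with independent sensor noises, possibly time-varying, we prove that every node is at least as accurate as the centralized Kalman filter (CKF) subject to a random delay of mean $O(\sqrt{ND})$ communication steps, provided that the signal-to-noise ratio accumulated over such a delay is bounded. Under fast sampling, centralized accuracy is therefore recovered on every graph when the number of steps per time constant is large compared with $\sqrt{ND}$. This order is necessary in the worst case. For a scalar system that is time-invariant after its first sample, there are networks, of diameter as small as four, on which a small constant multiple of that rate leaves every node with at least half of the prior variance forever, while the CKF ends with at most a quarter. For time-invariant systems whose CKF is stationary and uniformly exponentially stable, a filter of finite order with one step per sample attains an upper bound of the same order on time average.
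\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, Cross-covariance, Communication rate
\end{IEEEkeywords}

\section{Introduction}

A sensor network that tracks a moving state would ideally give each node the accuracy of the centralized Kalman filter (CKF) \cite{anderson}, using only short messages between neighbours. The usual explanation of why this is difficult is correlation. Estimates share process noise, and measurements return to a node along the cycles of the graph, so the information received cannot simply be added.

Consensus-based distributed Kalman filters (DKFs) respond in two ways. Consensus on measurements averages only the new data \cite{olfati07,qian}. Consensus on information (CI) \cite{battistelli14} fuses the estimates by covariance intersection \cite{julier}, which is safe under every correlation and is therefore conservative. Hybrid and steady-state designs approach the CKF as the number $\gamma$ of fusion steps per sample tends to infinity \cite{battistelli15,battilotti}. Yang, Qian, Duan and Sun \cite{yang} computed the exact covariance of the fused measurement in a distributed way. Their Modified CI is consistent in steady state and tends to the CKF as $\gamma\to\infty$. It still fuses the priors by covariance intersection, and they left open the removal of this last source of conservatism.

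Fusion with exact cross-covariances goes back to \cite{barshalom}, and network filters with optimized gains are given in \cite{olfati09,das,rego}. These designs are optimal within a prescribed filter structure. When no structure is prescribed, each node computes and transmits its conditional mean, as in the agreement scheme of Borkar and Varaiya \cite{borkar}. For a constant scalar parameter measured once, this scheme reaches the centralized estimate \cite{demarzo}, and Mossel, Olsman and Tamuz \cite{mossel} showed that $2ND$ steps suffice, where $N$ is the size and $D$ the diameter of the network. Their proof counts the dimensions of the data, so it gives no bound when new data arrive at every step. For a changing scalar state, \cite{frongillo} treats the complete graph. Dasaratha, Golub and Hak \cite{dasaratha} treat agents who see finitely many past estimates, and find that aggregation in large networks depends on the diversity of the sensors. For a fixed target and predictions passed along a directed path, the excess error decays as the inverse square root of the depth \cite{kearns,pal}.

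To our knowledge, these results do not answer the question behind the programme of \cite{yang}: if all correlations are used exactly, does an exchange of estimates track a moving state as well as the CKF, and how much communication does it need? This paper answers it for fast sampling, with independent Gaussian noises and a fixed connected undirected graph. Let $h$ be the sampling interval in units of the time constant of the model, so that $\gamma/h$ is the number of steps per time constant. The contributions are as follows.

1) When the nodes exchange conditional means, every error covariance is bounded, at every time, by that of the CKF with a geometrically distributed delay (Theorem~\ref{thm:main}). The mean delay is $O(\sqrt{ND})$ steps if the signal-to-noise ratio accumulated over that many steps is bounded. The system may be time-varying and of any dimension, and no node needs to observe it alone. Under fast sampling, the gap to the CKF is $O(h+h\sqrt{ND}/\gamma)$ whenever this quantity is small (Corollary~\ref{cor:fast}).

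2) Growing memory is not needed. For a time-invariant system with a stationary, uniformly exponentially stable CKF and $\gamma=1$, it suffices that each node pass its residuals through a filter with the poles of the CKF. The time-averaged gap is again $O(h\sqrt{ND})$ (Theorem~\ref{thm:finite}). In contrast, on a ring with $\gamma$ fixed, the error variance of the Modified CI exceeds that of the CKF by a factor of order at least $\sqrt N$, however small $h$ is.

3) For the exchange of conditional means, the rate $\sqrt{ND}$ is necessary in the worst case (Theorem~\ref{thm:lower}). Below it, almost all the information of the sensors can be lost permanently, although every node is exactly optimal given what it receives. The example is scalar and time-invariant, except that one group of sensors starts one sample late.

Several ingredients have precedents. The unpredictability of future disagreement was observed by Hanson \cite{hanson}, and disagreement is bounded by a decrease of variance in \cite{aaronson}. Accuracy is deduced from agreement and local orthogonality in \cite{demarzo,mossel,kearns}. Writing the CKF as a sum of local filters is due to Speyer \cite{speyer}. The main new steps are a bound on the pooled residuals that is uniform in the length of the record (Lemma~\ref{lem:white}), and an invariant which shows that information can stay hidden for all time (Appendix~C).

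Section~II formulates the problem. Section~III presents the two filters and their stability. Section~IV analyzes their performance. Section~V gives an example, and Section~VI concludes.

Notation: For symmetric matrices, $P\ge Q$ means that $P-Q$ is positive semidefinite. The spectral norm is $\|\cdot\|_2$, the largest eigenvalue is $\lambda_{\max}$, $\col$ stacks its arguments, and $\otimes$ is the Kronecker product. For random vectors, $\ip{\xi}{\eta}=\E[\xi^\top\eta]$ and $\|\xi\|^2=\ip{\xi}{\xi}$. The span of random vectors is the span of their entries, and membership and orthogonality are understood entrywise. All variables are jointly Gaussian with zero mean, so conditional expectation is orthogonal projection.

\section{Problem Formulation}

\subsection{Graph Theory}
The network has node set $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and diameter $D$. The neighbours of $i$, excluding $i$, form the set $\mathcal N_i$.

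The analysis uses a shortest-path tree rooted at a node $i$. In this tree, $u^-$ is the parent of $u\ne i$, and $\mathcal T_u$ consists of $u$ and its descendants. Each node belongs to at most $D$ of the sets $\mathcal T_u$, $u\ne i$. The filters themselves use no tree.

\subsection{System Model}
The index $k$ counts communication steps. The model is
\begin{align*}
x_{k+1}&=A_kx_k+w_k, && k\ge0,\\
y_{i,k}&=C_{i,k}x_k+v_{i,k}, && k\ge1,
\end{align*}
with $x_k\in\mathbb R^n$ and $y_{i,k}\in\mathbb R^{m_i}$. Two assumptions are in force throughout.

\begin{assumption}
The variables $x_0$, $w_k$, $v_{i,k}$ are mutually independent and Gaussian, with zero means and covariances $P_0\ge0$, $Q_k\ge0$, $R_{i,k}>0$.
\end{assumption}

\begin{assumption}
The graph is fixed, undirected and connected. A message sent at step $k$ reaches all neighbours, without error, at step $k+1$.
\end{assumption}

The information of the whole network at step $k$ is
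\[
S_k=\sum_{j=1}^N C_{j,k}^\top R_{j,k}^{-1}C_{j,k}.
\]
A model with $\gamma$ steps per sample is the special case in which $A_{k-1}=I$, $Q_{k-1}=0$ and $C_{i,k}=0$ unless $k\equiv1\pmod\gamma$.

\subsection{Review of the CKF Algorithm}
Let $\mathcal Y_s$ be the span of all measurements up to step $s$, with $\mathcal Y_s=\{0\}$ for $s\le0$. The CKF computes $\hat x^c_k=\E[x_k|\mathcal Y_k]$. For $s\le k$, let $P^c_{k|s}$ be the error covariance of $\E[x_k|\mathcal Y_s]$, and put $P^c_k=P^c_{k|k}$. Thus $P^c_{k|k-r}$ describes a CKF whose data are delayed by $r$ steps, and it is nondecreasing in $r$. We have \cite{anderson}
\begin{equation}\label{eq:ckf}
\hat x^c_k=(I-P^c_kS_k)A_{k-1}\hat x^c_{k-1}+P^c_k\sum_{j}C_{j,k}^\top R_{j,k}^{-1}y_{j,k}.
\end{equation}

\begin{definition}
Let $\beta\ge1$ and $0<h\le1$. A model with $\gamma$ steps per sample belongs to the fast-sampling class $\mathcal M(\beta,h)$ if, for all $k$,
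\[
\|A_k-I\|_2,\ \|Q_k\|_2,\ \|S_k\|_2\le\beta h,\qquad \|P^c_k\|_2\le\beta .
\]
\end{definition}

This is the usual scaling of a continuous-time model sampled at interval $h$. It places no condition on how the information is divided among the nodes.

\subsection{Limitation of Fusion without Memory}
Exact cross-covariances of the current estimates are not enough. Consider a ring and, in sampling time, the scalar model
\begin{equation}\label{eq:ring}
A=1,\quad Q=h,\quad C_i=1,\quad R_i=N/h .
\end{equation}
The steady-state variance of the CKF is at most $1$. A measurement fused over $\gamma$ steps has information $\tilde S\le h\min\{1,(2\gamma+1)/N\}$.

Suppose that each node forms an affine combination of priors and then makes a Kalman correction with its fused measurement. Consider a steady state in which all nodes have the same $\tilde S$ and report the same posterior variance $\hat P$. The gain is $g=\tilde S\hat P$. Both covariance intersection and optimal fusion with exact cross-covariances report a fused prior variance of at most $\hat P+h$. Hence $\hat P^2\le h/\tilde S$ and $g\le(h\tilde S)^{1/2}\le h$. The fusion weights sum to one, so the disturbance of $r$ samples ago enters every error with coefficient $(1-g)^r$. The actual variance is therefore at least
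\begin{equation}\label{eq:ceiling}
\frac{h(1-g)^2}{2g}\ge\frac{(1-h)^2}{2}\sqrt{\frac{N}{2\gamma+1}} .
\end{equation}
In particular, this holds for the Modified CI with rotation-invariant weights. It is a form of the known underweighting of new data in social learning \cite{vives,dasaratha}, and it suggests that the correlations with past messages must be used as well.

\subsection{Problem Formulation}
The problems addressed below are:
\begin{enumerate}[1)]
\item Bound the gap to the CKF when each node transmits only its estimate and uses all correlations exactly.
\item Attain such a bound with a filter of finite order.
\item Determine the order of the communication rate that the filter in 1) requires in the worst case.
\end{enumerate}

\section{Distributed Kalman Filters with Exact Correlations}

\subsection{The Full-Memory and Finite-Order Filters}
In both filters, node $i$ starts from $\hat x_{i,0}=0$ and broadcasts $\hat x_{i,k}$ at step $k$. We write $e_{i,k}=x_k-\hat x_{i,k}$ and $P_{i,k}=\Cov(e_{i,k})$.

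\medskip
\noindent\textbf{Algorithm 1 (full memory).} Node $i$ sets
\begin{align*}
\cH_{i,k}&=\operatorname{span}\{y_{i,t},\ \hat x_{j,t-1}:\ j\in\mathcal N_i,\ 1\le t\le k\},\\
\hat x_{i,k}&=\E[x_k|\cH_{i,k}].
\end{align*}

The second filter is defined for a time-invariant model with $\gamma=1$ and a stationary CKF, that is, $P^c_k=P$ for all $k\ge0$. Let $F=(I-PS)A$.

\medskip
\noindent\textbf{Algorithm 2 (finite order).} With $M_{i,0}=0$, node $i$ computes its residuals, correction, estimate and memory by
\begin{align*}
r_{i,k}&=\col\big(y_{i,k}-C_iA\hat x_{i,k-1},\ (\hat x_{j,k-1}-\hat x_{i,k-1})_{j\in\mathcal N_i}\big),\\
g_{i,k}&=\E[\,x_k-A\hat x_{i,k-1}\,|\,r_{i,k},M_{i,k-1}],\\
\hat x_{i,k}&=A\hat x_{i,k-1}+g_{i,k},\\
M_{i,k}&=(F\otimes I)M_{i,k-1}+I_n\otimes\col(r_{i,k},g_{i,k}).
\end{align*}

\subsection{Essential Discussions}

\begin{remark}\label{rem:memory}
We have $M_{i,k}=\sum_{t=1}^kF^{k-t}\otimes\col(r_{i,t},g_{i,t})$. By the Cayley--Hamilton theorem, this matrix is determined by $n(m_i+n+n|\mathcal N_i|)$ numbers, whatever $N$, $h$ and $k$ are. It lies in the span of $r_{i,k}$ and $M_{i,k-1}$, so it is orthogonal to $e_{i,k}$. Consequently, for every constant matrix $B$,
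\begin{equation}\label{eq:memory}
e_{i,k}\ \perp\ \sum_{t=1}^kF^{k-t}B\col(r_{i,t},g_{i,t}).
\end{equation}
\end{remark}

\begin{remark}
Both filters send $n$ scalars per step and use no consensus weights. Each update is a linear regression $\E[\xi|\eta]=\E[\xi\eta^\top]\Cov(\eta)^\dagger\eta$, where $\dagger$ denotes the pseudoinverse. The gains and the actual covariances $P_{i,k}$ do not depend on the data and can be computed in advance. Unlike the computation in \cite{yang}, this one uses the graph and all sensor models. The gains are time-varying, and we do not claim that they converge.
\end{remark}

\subsection{Stability Analysis}
Stability does not require fast sampling.

\begin{lemma}\label{lem:stable}
Let the model be time-invariant with $\gamma=1$, $Q>0$, $A$ invertible and $(A,\col_{i}(C_i))$ observable. Then $P_{i,k}$ is bounded in $k$ for both algorithms.
\end{lemma}

\begin{proof}
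Put $X_{j,k}=AP_{j,k}A^\top+Q$. For $j\in\mathcal N_i\cup\{i\}$, the regression at node $i$ may choose the Kalman correction of $A\hat x_{j,k}$ by $y_{i,k+1}$. Hence $P_{i,k+1}^{-1}\ge X_{j,k}^{-1}+C_i^\top R_i^{-1}C_i$. Let $[l_{ij}]$ be doubly stochastic and positive exactly on the edges and the diagonal. Averaging over $j$ gives
\[
X_{i,k+1}\le A\Big(\sum_jl_{ij}X_{j,k}^{-1}+C_i^\top R_i^{-1}C_i\Big)^{-1}A^\top+Q .
\]
The right side is monotone in the $X_{j,k}$. Under the stated assumptions, the recursion with equality converges from any positive definite initial values \cite[Lemma~4]{yang}. It therefore bounds $X_{i,k}$, and $P_{i,k+1}\le X_{i,k}$.
\end{proof}

\section{Performance Analysis}

\subsection{Properties of the Disagreements}
Consider Algorithm~1 and fix an integer $T\ge1$. Let $\Phi_{k,t}=A_{k-1}\cdots A_t$, and let $P_{i,k|t}$ be the covariance of $x_k-\Phi_{k,t}\hat x_{i,t}$. A \emph{target of horizon} $s'$ is a finite sum $\theta=\sum_{k\ge s'}\zeta_k^\top x_k$ with deterministic $\zeta_k$. For a given target, put
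\[
\varepsilon_i(t)=\theta-\E[\theta|\cH_{i,t}],\qquad V_i(t)=\|\varepsilon_i(t)\|^2 .
\]

\begin{lemma}\label{lem:agree}
Let $i,j$ be neighbours and let $\theta$ have horizon $s'$.
\begin{enumerate}[1)]
\item $V_i(t+1)\le\min\{V_i(t),V_j(t)\}$ for $0\le t<s'$.
\item Let $0\le s\le s'-T$ and $\bar\varepsilon_u=\frac1T\sum_{t=s}^{s+T-1}\varepsilon_u(t)$. Then $\bar\varepsilon_i-\bar\varepsilon_j$ belongs to $\cH_{i,s+T}\cap\cH_{j,s+T}$, is orthogonal to $\cH_{i,s}\cap\cH_{j,s}$, and satisfies
\[
\|\bar\varepsilon_i-\bar\varepsilon_j\|^2\le\frac2{T^2}\sum_{u\in\{i,j\}}\big(V_u(s)-V_u(s+T)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $t<s'$ and $u\in\{i,j\}$, the variable $\E[\theta|\cH_{u,t}]=\sum_k\zeta_k^\top\Phi_{k,t}\hat x_{u,t}$ is known to both nodes at step $t+1$. By Pythagoras' theorem,
\[
\|\varepsilon_u(t)-\varepsilon_{u'}(t+1)\|^2=V_u(t)-V_{u'}(t+1),\quad u,u'\in\{i,j\}.
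\]
This proves 1). Let $\Delta_t=\varepsilon_i(t)-\varepsilon_j(t)$. Insert $\varepsilon_{u'}(t+1)$, use $\|\xi+\eta\|^2\le2\|\xi\|^2+2\|\eta\|^2$, and average over the two choices of $u'$:
\begin{equation}\label{eq:onestep}
\|\Delta_t\|^2\le2\sum_{u\in\{i,j\}}\big(V_u(t)-V_u(t+1)\big).
\end{equation}
Now $\Delta_t$ is orthogonal to $\cH_{i,t}\cap\cH_{j,t}$ and belongs to $\cH_{i,t+1}\cap\cH_{j,t+1}$. These spaces increase with $t$, so the $\Delta_t$ are pairwise orthogonal. Summing \eqref{eq:onestep} gives 2).
\end{proof}

\begin{lemma}\label{lem:route}
Root the tree at $i$. Suppose that random vectors $\xi_u,Z_u$ satisfy $\ip{\xi_u}{Z_u-\sum_{j:\,j^-=u}Z_j}=0$ for every $u$. Then
\[
\ip{\xi_i}{Z_i}=\sum_{u\ne i}\ip{\xi_{u^-}-\xi_u}{Z_u}.
\]
\end{lemma}

\begin{proof}
Sum the hypothesis over $u$ and rearrange.
\end{proof}

We apply Lemma~\ref{lem:route} to pooled residuals. Divide time into blocks $I_b=\{bT+1,\dots,(b+1)T\}$, $b\ge0$, and put $t_b=\max\{(b-1)T,0\}$. For $k\in I_0$ let $\bar x_{u,k}=0$. For $k\in I_b$ with $b\ge1$ let
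\[
\bar x_{u,k}=\frac1T\sum_{t=(b-1)T}^{bT-1}\Phi_{k,t}\hat x_{u,t}.
\]
For deterministic weights $a=(a_{j,k})$ supported on $1\le k\le s$, define $|a|^2=\sum_{j,k}a_{j,k}^\top R_{j,k}a_{j,k}$ and
\[
Z_u(a)=\sum_{j,k}a_{j,k}^\top\big(y_{j,k}-C_{j,k}\bar x_{u,k}\big).
\]
Let $a^u$ be the restriction of $a$ to the nodes of $\mathcal T_u$. The variable $Z_u(a^u)-\sum_{j^-=u}Z_j(a^j)$ involves only measurements of $u$ and estimates of $u$ and its children made before step $s$. It therefore lies in $\cH_{u,s}$. Whenever $\xi_u\perp\cH_{u,s}$ for all $u$, Lemma~\ref{lem:route} gives
\begin{equation}\label{eq:route}
\ip{\xi_i}{Z_i(a)}=\sum_{u\ne i}\ip{\xi_{u^-}-\xi_u}{Z_u(a^u)}.
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ND}
\sum_{u\ne i}|a^u|\le\Big(N\sum_{u\ne i}|a^u|^2\Big)^{1/2}\le\sqrt{ND}\,|a| .
\end{equation}

Node $u$ has not seen most of the measurements in $Z_u(a)$, so these residuals are not white. Nevertheless, their sums obey the bound that white residuals would obey, up to a constant.

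\begin{lemma}\label{lem:white}
Let $T\ge16\sqrt{ND}$. Suppose that, for all $u$ and $b$,
\begin{equation}\label{eq:snr}
\sum_{k\in I_b,\ k\le s}\lambda_{\max}(S_kP_{u,k|t_b})\le\rho .
\end{equation}
Then $\|Z_u(a)\|\le2\sqrt{1+\rho}\,|a|$ for every node $u$ and all weights $a$ supported on $k\le s$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Performance Analysis of the Full-Memory Filter}
Define
\begin{align*}
\bar P_k&=\sum_{m=1}^\infty2^{-m}P^c_{k|k-2mT},\\
\rho_T&=\sup_{b\ge0}\sum_{k\in I_b}\lambda_{\max}(S_k\bar P_k).
\end{align*}
The matrix $\bar P_k$ is the error covariance of a CKF whose data are delayed by $2mT$ steps with probability $2^{-m}$. The mean delay is $4T$. The number $\rho_T$ is the signal-to-noise ratio of this delayed CKF accumulated over $T$ steps. Both depend only on the centralized model.

\begin{theorem}\label{thm:main}
If the integer $T$ satisfies
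\begin{equation}\label{eq:T}
T\ge16\sqrt{ND\,(1+2\rho_T)},
\end{equation}
then Algorithm~1 satisfies
\[
P^c_k\le P_{i,k}\le\bar P_k\qquad\text{for all }i\in\mathcal N,\ k\ge0 .
\]
\end{theorem}

\begin{proof}
The lower bound holds because $\cH_{i,k}\subseteq\mathcal Y_k$. The upper bound is an equality at $k=0$. Assume that it holds before step $k$.

\emph{Step 1: the residual bound.} Let $k'\in I_b$ and $k'\le k$. Then $k'-2T\le t_b<k$. Prediction from $t_b$ to $k'$ is an affine monotone map of covariances, and the weights $2^{-m}$ sum to one. The induction hypothesis therefore gives
\begin{align*}
P_{u,k'|t_b}&\le\sum_{m\ge1}2^{-m}P^c_{k'|t_b-2mT}\\
&\le\sum_{m\ge1}2^{-m}P^c_{k'|k'-2(m+1)T}\le2\bar P_{k'} .
\end{align*}
Thus Lemma~\ref{lem:white} applies for every $s\le k$, with $\rho=2\rho_T$.

\emph{Step 2: a contraction.} Fix $\zeta\in\mathbb R^n$ and take the target $\theta=\zeta^\top x_k$. Put $V(s)=\max_uV_u(s)$ and $U(s)=\zeta^\top P^c_{k|s}\zeta$. We claim that
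\begin{equation}\label{eq:contract}
V(s+2T)\le\tfrac12V(s)+\tfrac12U(s),\qquad 0\le s\le k-2T .
\end{equation}
Let $G=V(s)-U(s)\ge0$. If $V_u(s+T)\le U(s)$ for some $u$, then Lemma~\ref{lem:agree} and $D\le T$ give $V(s+2T)\le U(s)$, and \eqref{eq:contract} follows. Otherwise $V_u(s)-V_u(s+T)\le G$ for all $u$. By Lemma~\ref{lem:agree}, any two neighbours $u,u'$ then satisfy
\begin{equation}\label{eq:edge}
\|\bar\varepsilon_u-\bar\varepsilon_{u'}\|\le2\sqrt G/T .
\end{equation}

Fix $i$. Let $\varepsilon^c=\theta-\E[\theta|\mathcal Y_s]$ and $\chi=\varepsilon_i(s)-\varepsilon^c$. Then $\chi\in\mathcal Y_s$ and $\|\chi\|^2=V_i(s)-U(s)\le G$. Write $\chi=\sum_{j,\,t\le s}a_{j,t}^\top y_{j,t}$. The measurement noises are independent of each other and of the states, so $|a|^2\le\|\chi\|^2\le G$. Also $\chi-Z_i(a)\in\cH_{i,s}$. For $t\ge s$ it follows that
\begin{align*}
V_i(t)&=\ip{\varepsilon_i(t)}{\varepsilon_i(s)}=\ip{\varepsilon_i(t)}{\varepsilon^c}+\ip{\varepsilon_i(t)}{Z_i(a)}\\
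&\le\tfrac12V_i(t)+\tfrac12U(s)+\ip{\varepsilon_i(t)}{Z_i(a)} .
\end{align*}
Average over $s\le t<s+T$ and use the monotonicity of $V_i$:
\[
V_i(s+2T)-U(s)\le2\ip{\bar\varepsilon_i}{Z_i(a)} .
\]
Since $\bar\varepsilon_u\perp\cH_{u,s}$ for all $u$, identity \eqref{eq:route} applies. By \eqref{eq:edge}, Lemma~\ref{lem:white} and \eqref{eq:ND}, the right side is at most
\[
2\cdot\frac{2\sqrt G}{T}\cdot2\sqrt{1+2\rho_T}\cdot\sqrt{ND}\,\sqrt G\le\frac G2,
\]
where we used \eqref{eq:T}. This proves \eqref{eq:contract}.

\emph{Step 3: iteration.} For $s<0$ set $V(s)=U(s)=U(0)$. Then \eqref{eq:contract} holds trivially for such $s$. Iterating from $s=k-2T$ gives $V(k)\le\sum_m2^{-m}U(k-2mT)=\zeta^\top\bar P_k\zeta$. Since $\zeta$ is arbitrary, the induction is complete.
\end{proof}

\begin{corollary}\label{cor:fast}
There are $c_1,c_2>0$, depending only on $\beta$, with the following property. If a model with $\gamma$ steps per sample belongs to $\mathcal M(\beta,h)$ and $h(1+\sqrt{ND}/\gamma)\le c_1$, then Algorithm~1 satisfies, for all $i$ and $k$,
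\[
\|P_{i,k}-P^c_k\|_2\le c_2\,h\Big(1+\frac{\sqrt{ND}}{\gamma}\Big).
\]
\end{corollary}

\begin{proof}
Let $c$ denote constants depending only on $\beta$. Take $T=\lceil32\sqrt{ND}\rceil$ and $\tau=\lceil T/\gamma\rceil$. Any $T$ consecutive steps contain at most $\tau$ samples, and $\tau\le33(1+\sqrt{ND}/\gamma)$.

At a sample, prediction changes $P^c_k$ by at most $ch$ in norm. So does the correction, which lowers a prior covariance $X$ by at most $XS_kX$. Prediction across $r$ samples changes a covariance of norm at most $\beta$ by at most $crh\,e^{2\beta rh}$. Hence
\[
\|P^c_{k|k-2mT}-P^c_k\|_2\le cm\tau h\,e^{4\beta m\tau h}.
\]
For small $c_1$ we have $e^{4\beta\tau h}\le3/2$, and so $\|\bar P_k-P^c_k\|_2\le c\tau h$. After decreasing $c_1$ again, $\rho_T\le\tau\beta h(\beta+c\tau h)\le1$. Thus \eqref{eq:T} holds and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Performance Analysis of the Finite-Order Filter}

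\begin{theorem}\label{thm:finite}
Consider a time-invariant model in $\mathcal M(\beta,h)$ with $\gamma=1$. Suppose that its CKF is stationary and that $\|F^r\|_2\le\beta e^{-rh/\beta}$ for all $r\ge0$. There are $c_3,c_4>0$, depending only on $\beta$ and $n$, such that if $h\sqrt{ND}\le c_3$, then Algorithm~2 satisfies
\[
0\le\frac1K\sum_{k=0}^{K-1}\Tr(P_{i,k}-P)\le c_4\,h\sqrt{ND}
\]
for every node $i$ and every integer $K\ge1/h$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\subsection{Necessity of the Communication Rate}
Information crosses the network in $D$ steps, and $\sqrt{ND}$ can be far larger. We now show that the larger quantity is the right one for Algorithm~1.

Let $\mathcal G(J,\ell)$ be the following graph. It has two \emph{hubs}, two \emph{sources} and $J\ge2$ \emph{leaves}. Each leaf is joined to each hub by a path of length $\ell$. Source $b$ is joined to hub $b$ by a path of length $\ell$, for $b=1,2$. The paths have disjoint interiors, whose nodes are called \emph{relays}. Take $\gamma=2\ell$. Then
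\begin{equation}\label{eq:size}
\begin{gathered}
N=J(2\ell-1)+2\ell+2,\qquad D=4\ell,\\
\sqrt J\le\sqrt{ND}/\gamma\le2\sqrt J .
\end{gathered}
\end{equation}

In sampling time, the state is scalar, with $A=1-h$, $Q=1-A^2$ and $P_0=1$, so its variance is always $1$. From the first sample on, each source measures the state with noise variance $1/(\delta h)$. From the second sample on, each leaf measures it with noise variance $J/(\kappa h)$. Hubs and relays have no sensors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\delta\in(0,\frac12]$ with the following property. Let $\ell\ge1$, $0<h\le\frac12$, $\kappa\ge1$ and $J\ge\kappa/(\delta^3h^2)$. For the above model on $\mathcal G(J,\ell)$, Algorithm~1 satisfies
\[
P_{i,k}\ge\tfrac12\qquad\text{for all }i\in\mathcal N,\ k\ge0,
\]
whereas $\limsup_kP^c_k\le\sqrt{2/\kappa}$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

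\begin{corollary}\label{cor:threshold}
Fix $\beta\ge33$ and consider Algorithm~1.
\begin{enumerate}[1)]
\item If $h\to0$ and $(\gamma/h)/\sqrt{ND}\to\infty$, then $\sup_{i,k}\|P_{i,k}-P^c_k\|_2\to0$, uniformly over graphs and over models in $\mathcal M(\beta,h)$.
\item There is an absolute $c_5>0$ such that, for every even $\gamma$ and every $h\le\frac12$, some graph with $\gamma/h\ge c_5\sqrt{ND}$ and some scalar model in $\mathcal M(\beta,h)$ have $\liminf_k(P_{i,k}-P^c_k)\ge\frac14$ at every node.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement 1) follows from Corollary~\ref{cor:fast}. For 2), take $\kappa=32$ and $J=\lceil32/(\delta^3h^2)\rceil$ in Theorem~\ref{thm:lower}. Then $Q_k\le2h$, $S_k\le33h$ and $P^c_k\le1$, and \eqref{eq:size} gives the bound on $\gamma/h$.
\end{proof}

\begin{remark}
The mechanism is masking. Each leaf correctly gives its own poor sensor a small weight. A hub could amplify the average of these contributions, but it always receives them added to a new measurement from the other hub's source, which it cannot separate from them. The loss belongs to the exchange of conditional means and not to the network: a hub would reach a limiting variance of at most $\sqrt{2/\kappa}$ if the measurements of the leaves were simply relayed to it. The proof uses the late start of the leaves, and it concerns Algorithm~1 only.
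\end{remark}

\section{Example}
The comparison in this section is analytical. Return to the ring with model \eqref{eq:ring} and $\gamma=1$. The stationary CKF has $P^2+hP=1$, so $\frac12\le P\le1$ and $0\le F=1-hP\le e^{-h/2}$. With $P_0=P$, the model belongs to $\mathcal M(2,h)$ and meets the stability hypothesis of Theorem~\ref{thm:finite}.

Since $\sqrt{ND}\le N$, the ratio of the error variance to that of the CKF is $1+O(hN)$ when $hN$ is small. This holds at every step for Algorithm~1, and on time average for Algorithm~2, which here stores four numbers per node besides its estimate. By \eqref{eq:ceiling}, the steady-state ratio of the Modified CI is at least $(1-h)^2\sqrt{N/12}$. Thus, if $N\to\infty$ and $hN\to0$, the first two ratios tend to one and the third tends to infinity.

\section{Conclusion}
Exact correlations, including those with past messages, allow a network that exchanges only estimates to reach centralized accuracy under fast sampling. On fixed undirected graphs with independent Gaussian noises, the worst-case communication rate required by the full-memory filter is of order $\sqrt{ND}$ steps per time constant. For time-invariant systems with a stationary, uniformly exponentially stable CKF, a filter of finite order meets the upper bound on time average.

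The gains used here come from the global model. Learning those of Algorithm~2 locally, for instance by the stochastic method of \cite{yang}, remains open. So do directed graphs, on which the common message history used in Lemma~\ref{lem:agree} is not available.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:white}}
Let $\Lambda$ be the supremum of $\|Z_u(a)\|/|a|$ over all nodes $u$ and all nonzero $a$ supported on $k\le s$. It is finite, because these weights form a finite-dimensional space. Fix $a$ and a root $i$. Let $a_{[b]}$ be the restriction of $a$ to $I_b$. Put $Z^b_u(a)=Z_u(a_{[b]})$ and $Z_u^{\le b}=\sum_{b'\le b}Z_u^{b'}$.

\emph{Step 1: one block.} Consider the target
\[
\theta_b=\sum_{k\in I_b}\zeta_k^\top x_k,\qquad\zeta_k=\sum_jC_{j,k}^\top a_{j,k}.
\]
For $X\ge0$ we have $\zeta_k^\top X\zeta_k\le\lambda_{\max}(S_kX)\sum_ja_{j,k}^\top R_{j,k}a_{j,k}$. The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:snr} then give $V_u(t_b)\le\rho|a_{[b]}|^2$ for this target.

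For $b\ge1$, let $\bar\varepsilon^b_u$ be the error of node $u$ for $\theta_b$, averaged over $(b-1)T\le t<bT$. Let $\bar\varepsilon_u^0=\theta_0$. Then
\begin{equation}\label{eq:block}
Z^b_u(a)=\bar\varepsilon^b_u+\sum_{j,\ k\in I_b}a_{j,k}^\top v_{j,k}.
\end{equation}
The last sum is independent of the states and of $\mathcal Y_{bT}$. Hence, for all $a$ and $u$,
\begin{equation}\label{eq:blockbound}
\|Z_u^b(a)\|^2\le(1+\rho)|a_{[b]}|^2,\qquad Z^b_u(a)\perp\cH_{u,t_b}.
\end{equation}

\emph{Step 2: distant blocks.} Expand $\|Z_i(a)\|^2$. Bound the terms from equal and adjacent blocks by \eqref{eq:blockbound}, and use \eqref{eq:block} in the others:
\begin{equation}\label{eq:expand}
\|Z_i(a)\|^2\le3(1+\rho)|a|^2+2\sum_{b\ge2}\ip{\bar\varepsilon^b_i}{Z_i^{\le b-2}(a)}.
\end{equation}
The weights in $Z_i^{\le b-2}(a)$ are supported on $k\le t_b$, and $\bar\varepsilon^b_u\perp\cH_{u,t_b}$ for all $u$. By \eqref{eq:route}, the last sum equals $\sum_{u\ne i}W_u$, where
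\[
W_u=\sum_{b\ge2}\ip{\Delta^b_u}{Z_u^{\le b-2}(a^u)},\qquad\Delta^b_u=\bar\varepsilon^b_{u^-}-\bar\varepsilon^b_u .
\]
By Lemma~\ref{lem:agree}, $\|\Delta_u^b\|^2\le4\rho|a_{[b]}|^2/T^2$. The same lemma shows that $\Delta^b_u$ lies in the common space of $u$ and $u^-$ at step $bT$ and is orthogonal to that space at step $(b-1)T$. So the $\Delta^b_u$ are pairwise orthogonal in $b$, although they refer to different targets.

By \eqref{eq:blockbound} applied to $a^u$, we also have $\Delta^b_u\perp Z_u^{b'}(a^u)$ for $b'\ge b+1$. Therefore
\begin{align*}
W_u&=\Big\langle\sum_{b\ge2}\Delta_u^b,\,Z_u(a^u)\Big\rangle\\
&\quad-\sum_{b\ge2}\ip{\Delta^b_u}{Z^{b-1}_u(a^u)+Z^b_u(a^u)}\\
&\le\frac{2\sqrt\rho\,|a|}{T}\big(\Lambda+2\sqrt{1+\rho}\big)|a^u| .
\end{align*}

\emph{Step 3: conclusion.} Insert this in \eqref{eq:expand}, use \eqref{eq:ND} and $T\ge16\sqrt{ND}$, and take the supremum over $i$ and $a$. With $\Lambda'=\Lambda/\sqrt{1+\rho}$ we obtain $\Lambda'^2\le3+(\Lambda'+2)/4$. Hence $\Lambda'\le2$.\hfill$\square$

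\subsection{Proof of Theorem~\ref{thm:finite}}
Here $\lesssim$ hides constants that depend only on $\beta$ and $n$. We may assume $\beta h\le\frac12$. The hypotheses give $\|I-F\|_2\lesssim h$, $\sum_r\|F^r\|_2\lesssim1/h$ and $\sum_r\|F^r\|_2^2\lesssim1/h$. For a sequence $\xi_k$, put $\av{\xi}^2=\frac1K\sum_{k=0}^{K-1}\|\xi_k\|^2$, and let
\[
\Theta^2=1+\max_u\av{e_u}^2 .
\]
Root the tree at $i$. Put $S^u=\sum_{j\in\mathcal T_u}C_j^\top R_j^{-1}C_j$ and $\sigma_u=\Tr(S^u)/h$. Then $\sigma_u\lesssim1$ and, as in \eqref{eq:ND}, $\sum_{u\ne i}\sqrt{\sigma_u}\lesssim\sqrt{ND}$.

\emph{Step 1: an identity for the gap.} Define $Z_{u,0}=0$ and $Z_{u,k+1}=FZ_{u,k}+\eta_{u,k}$, where
\begin{align*}
\eta_{u,k}&=P\sum_{j\in\mathcal T_u}C_j^\top R_j^{-1}(y_{j,k+1}-C_jA\hat x_{u,k})\\
&=PS^uAe_{u,k}+\eta'_{u,k}.
\end{align*}
The sequence $\eta'_{u,k}$ is white. It is a linear function of $w_k$ and the $v_{j,k+1}$, and $\|\eta'_{u,k}\|^2\lesssim h\sigma_u$. From \eqref{eq:ckf},
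\[
\hat x^c_k-\hat x_{i,k}=Z_{i,k}-\sum_{t=1}^kF^{k-t}g_{i,t}.
\]
The error of the CKF is orthogonal to the left side. With \eqref{eq:memory}, this gives
\[
\Tr(P_{i,k}-P)=\|\hat x^c_k-\hat x_{i,k}\|^2=\ip{e_{i,k}}{Z_{i,k}}.
\]
The difference $\eta_{u,k}-\sum_{j^-=u}\eta_{j,k}$ is a fixed linear function of $r_{u,k+1}$. So \eqref{eq:memory} and Lemma~\ref{lem:route} yield
\begin{equation}\label{eq:gap}
\Tr(P_{i,k}-P)=\sum_{u\ne i}\ip{d_{u,k}}{Z_{u,k}},
\end{equation}
where $d_{u,k}=e_{u^-,k}-e_{u,k}$. Fix $u\ne i$ and drop the subscript $u$ from $d$, $Z$ and $\eta$.

\emph{Step 2: the size of $Z$ and $d$.} The part of $Z_k$ driven by $\eta'$ has squared norm $\lesssim\sigma_u$ at every step. For the other part, use $\|PS^uA\|_2\lesssim h\sigma_u$. Young's convolution inequality bounds its average, and the Cauchy--Schwarz inequality bounds its value at step $K$. Since $Kh\ge1$, we obtain
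\begin{equation}\label{eq:Z}
\av{Z}\lesssim\sqrt{\sigma_u}\,\Theta,\qquad\|Z_K\|\lesssim\sqrt{\sigma_uKh}\,\Theta .
\end{equation}
Both $u$ and $u^-$ have $d_k$ among their regressors at step $k+1$. Thus, for $j,j'\in\{u,u^-\}$, the error $e_{j',k+1}$ is the regression residual of $Ae_{j,k}+w_k$ at node $j'$. The argument for \eqref{eq:onestep} gives
\[
\|Ad_k\|^2\le2\sum_{j\in\{u,u^-\}}\big(\|Ae_{j,k}+w_k\|^2-\|e_{j,k+1}\|^2\big).
\]
Here $\|Ae_{j,k}+w_k\|^2\le(1+\beta h)^2\|e_{j,k}\|^2+n\beta h$ and $\|d_k\|\le2\|Ad_k\|$. Summing over $k<K$, with $\|e_{j,0}\|^2\le n\beta$, gives $\av{d}\lesssim\sqrt h\,\Theta$.

\emph{Step 3: summation by parts.} Let $s_0=0$ and $s_{k+1}=Fs_k+d_k$. By \eqref{eq:memory}, $s_k$ is orthogonal to both $e_{u,k}$ and $e_{u^-,k}$. Hence it is orthogonal to $d_k$ and to $\eta_k$. In particular, $\Cov(s_{k+1})=F\Cov(s_k)F^\top+\Cov(d_k)$, which gives
\begin{equation}\label{eq:s}
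\av{s}\lesssim\Theta,\qquad\|s_K\|\lesssim\sqrt{Kh}\,\Theta .
\end{equation}
Expanding $\ip{s_{k+1}}{Z_{k+1}}$, with $s_k\perp\eta_k$ and $d_k\perp\eta'_k$, we find
\begin{align*}
\ip{d_k}{Z_k}={}&\ip{s_{k+1}}{Z_{k+1}}-\ip{s_k}{Z_k}\\
&+\ip{s_k}{(I-F^\top F)Z_k}+\ip{d_k}{(I-F)Z_k}\\
&-\ip{d_k}{PS^uAe_{u,k}} .
\end{align*}
Average over $k<K$. The first line telescopes to $\ip{s_K}{Z_K}/K$. By \eqref{eq:Z}, \eqref{eq:s} and the bound on $\av d$, this term and each of the other three are $\lesssim h\sqrt{\sigma_u}\,\Theta^2$.

Substitution in \eqref{eq:gap} gives $\av{e_i}^2-\Tr P\lesssim h\sqrt{ND}\,\Theta^2$ for every $i$. For small $c_3$, maximizing over $i$ shows that $\Theta^2\le2(1+n\beta)$. The theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
In this appendix $t$ counts samples. Put $\alpha=1-h$, $\lambda=\delta h$, $\mu=\kappa h$ and $\nu=\lambda/\mu\le1$. Note that $1/(J\nu)\le\delta^2h^2$. The Riccati recursion of the CKF converges to a limit $P$ with $1/P\ge1/(P+Q)+\mu$. Hence $P^2\le Q/\mu\le2/\kappa$. It remains to prove the bound on $P_{i,k}$.

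Let $y_1,y_2$ be the measurement sequences of the sources. Let $\tilde y_j$ be that of leaf $j$, and let $\bar y=\frac1J\sum_j\tilde y_j$, whose noise variance is $1/\mu$. The first entries of $\tilde y_j$ and $\bar y$ are not measured and always receive weight zero.

\emph{Step 1: the flow of information.} Call the leaves and sources \emph{terminals}, and number the steps of a sampling period as phases $0,\dots,2\ell-1$. We claim that each period runs as follows.
\begin{itemize}
\item At phase $0$, each terminal measures and receives the previous estimates of the hubs to which it is joined.
\item The new estimate of each terminal is copied along its paths and reaches the hubs at phase $\ell$.
\item The new estimate $m_b(t)$ of hub $b$ is copied back and reaches the terminals at the next phase $0$.
\end{itemize}
All other messages repeat known variables, up to the factor $\alpha$.

This follows by induction over the steps. A relay knows only estimates issued by the two ends of its path. An end knows all of these when it issues a new estimate. By the tower property, a relay that receives the new estimate therefore adopts it unchanged, and its reply tells the sender nothing new.

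The estimate of source $b$ gives a nonzero weight to $y_b(t)$, because $Q>0$, and it otherwise uses variables known to hub $b$. So at sample $t$, hub $b$ knows exactly $y_b$ and the estimates of the leaves up to $t$. Leaf $j$ knows exactly $\tilde y_j$ up to $t$ and $m_1,m_2$ up to $t-1$. Within a period, a source or relay knows no more than its hub knows at phase $\ell$. It therefore suffices to bound the variances of the leaves and of the hubs at that phase.

\emph{Step 2: norms.} Let $\omega(r)=(1+h|r|)^{-2}$. For sequences and matrices indexed by the positive integers, put
\[
|f|_t=\sup_s\frac{|f(s)|}{\omega(t-s)},\qquad[\mathsf B]=\sup_{r,s}\frac{|\mathsf B(r,s)|}{h\,\omega(r-s)} .
\]
We have $h\sum_{r\in\mathbb Z}\omega(r)\le3$. One of $|r-s|$ and $|s-t|$ is at least $|r-t|/2$, so
\[
\omega(r-s)\omega(s-t)\le4\omega(r-t)\big(\omega(r-s)+\omega(s-t)\big).
\]
It follows that
\begin{equation}\label{eq:algebra}
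|\mathsf Bf|_t,\ |\mathsf B^\top f|_t\le24[\mathsf B]\,|f|_t .
\end{equation}
The norms $|\cdot|_t$ and $|\cdot|_{t-1}$ differ by a factor of at most $4$.

Put $c^t(s)=\alpha^{|t-s|}=\E[x_tx_s]$ and $\sK(r,s)=\lambda\alpha^{|r-s|}$. Since $\alpha^{|r|}\le2\omega(r)$, we have $|c^t|_t\le2$ and $[\sK]\le2\delta$. Let $\pi_r$ set to zero all entries with index above $r$. At sample $t$, $O(\eta)$ denotes a number, or a sequence measured in $|\cdot|_t$, of size at most an absolute constant times $\eta$. In particular, columns $t$ and $t-1$ of $\sK$ are $O(\delta h)$.

Take $\delta\le1/192$, so that $2\sK$ has operator norm at most $\frac12$ by \eqref{eq:algebra}. Then any two sequences $q$ supported on $\{1,\dots,r\}$ that satisfy
\begin{equation}\label{eq:ref}
q=\pi_r(c^t-2\sK q)+O(\delta h)
\end{equation}
differ by $O(\delta h)$.

\emph{Step 3: the invariant.} Let $z(t)$ be the average of the estimates of the leaves. We construct matrices $\sL,\sE$ row by row, with finitely supported rows $\sL_r,\sE_r$, and put $\sM=2\sL+\sE$. Rows not yet defined are zero. After sample $t$, the rows $\sL_1,\dots,\sL_t$ and $\sE_1,\dots,\sE_{t-1}$ are defined, and the following hold.
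\begin{enumerate}[(a)]
\item The estimates $m_b(r)$ span the same space as the variables $(y_b+\sL\bar y)(r)$, where $b=1,2$ and $r\le t$.
\item The variables $y_1(r),z(r)$, $r\le t$, span the same space as $y_1(r)$, $r\le t$, and $(y_2+\sM\bar y)(r)$, $r<t$. The same holds with the hubs exchanged. Each leaf estimate differs from the corresponding $z(r)$ by a linear function of $\tilde y_j-\bar y$.
\item $[\sL]\le\delta h$ and $[\sE]\le\delta h$.
\end{enumerate}
Thus $\bar y$ is visible only as a small perturbation of the measurements of the sources. At $t=1$ the leaves estimate zero and $m_b(1)$ is a nonzero multiple of $y_b(1)$. The invariant holds with $\sL_1=0$, and all variances are at least $1/(1+\lambda)\ge\frac12$. Now let $t\ge2$ and assume the invariant at $t-1$.

\emph{Step 4: the leaves.} By (a) and symmetry, the estimate of leaf $j$ is
\[
\lambda\big(p^\top(y_1+y_2+2\sL\bar y)+g^\top\tilde y_j\big).
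\]
The sequences $p=p^t$ and $g=g^t$ do not depend on $j$. They are supported on $\{1,\dots,t-1\}$ and $\{2,\dots,t\}$, respectively, and $p^1=g^1=0$. Let $f(s)$ be the covariance of the error of the leaf with $x_s$. Orthogonality of this error to $y_b+\sL\bar y$ and to $\tilde y_j$ gives
\begin{align*}
f&=c^t-\sK(2p+2\sL^\top p+g),\\
p&=\pi_{t-1}\big(f+\sL(f-2\nu\sL^\top p-\nu g)\big),\\
g&=(J\nu)^{-1}(\pi_t-\pi_1)(f-2\nu\sL^\top p).
\end{align*}
By (c) and \eqref{eq:algebra}, the finite number $X=\max\{|f|_t,|p|_t,|g|_t\}$ satisfies $X\le2+O(\delta)X$. Thus $X\le3$ for small $\delta$. It follows that $g=O(\delta^2h^2)$ and that $p$ satisfies \eqref{eq:ref} with $r=t-1$. Also $p(t-1)=\alpha+O(\delta)\ge\frac14$. The error variance of the leaf is $f(t)=1+O(\delta)\ge\frac12$.

Define the row $\sE_{t-1}$ by
\begin{equation}\label{eq:E}
\sE^\top p^t=g^t .
\end{equation}
Then $z(t)=\lambda p^\top(y_1+y_2+\sM\bar y)$. Since $p(t-1)\ne0$, property (b) holds at $t$. Subtracting $\alpha$ times equation \eqref{eq:E} for $t-1$ gives
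\[
p^t(t-1)\,\sE_{t-1}=g^t-\alpha g^{t-1}-\sE^\top(\pi_{t-2}p^t-\alpha p^{t-1}).
\]
Both $\pi_{t-2}p^t$ and $\alpha p^{t-1}$ satisfy \eqref{eq:ref} with $r=t-2$. For the first, this is because column $t-1$ of $\sK$ is $O(\delta h)$. For the second, it is because $\alpha\pi_{t-2}c^{t-1}=\pi_{t-2}c^t$. Their difference is therefore $O(\delta h)$, and it meets only rows of $\sE$ already covered by (c). Hence
\begin{equation}\label{eq:rowE}
\sE_{t-1}=O(\delta^2h^2).
\end{equation}
For small $\delta$, this gives $|\sE_{t-1}|_{t-1}\le\delta h^2$. So $[\sE]\le\delta h$ is preserved, and $[\sM]\le3\delta h$.

\emph{Step 5: the hubs.} The differences $\tilde y_j-\bar y$ are independent of $(x,y_1,y_2,\bar y)$ and do not affect the estimate of a hub. By (b),
\[
m_1(t)=\lambda\big(q_1^\top y_1+q_2^\top(y_2+\sM\bar y)\big),
\]
with $q_1$ supported on $\{1,\dots,t\}$ and $q_2$ on $\{1,\dots,t-1\}$. Hub~2 uses the same weights with $y_1,y_2$ exchanged. Now let $f(s)$ be the covariance of the error of the hub with $x_s$. The orthogonality relations are
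\begin{gather*}
f=c^t-\sK(q_1+q_2+\sM^\top q_2),\\
q_1=\pi_tf,\qquad q_2=\pi_{t-1}\big(f+\sM(f-\nu\sM^\top q_2)\big).
\end{gather*}
As before, all three sequences have norm at most $3$. The error variance of the hub is $f(t)=q_1(t)=1+O(\delta)\ge\frac12$. Also $q_2-\pi_{t-1}q_1=O(\delta h)$. Column $t$ of $\sK$ is $O(\delta h)$, so $q_2$ satisfies \eqref{eq:ref} with $r=t-1$. Hence $q_2-p^t=O(\delta h)$.

Define the row $\sL_t$ by $\sL^\top(q_1+q_2)=\sM^\top q_2$. Then
\[
m_1(t)=\lambda\big(q_1^\top(y_1+\sL\bar y)+q_2^\top(y_2+\sL\bar y)\big),
\]
and symmetrically for $m_2(t)$. Since $q_1(t)\ne0=q_2(t)$, property (a) holds at $t$. Using $\sM=2\sL+\sE$ and \eqref{eq:E},
\[
q_1(t)\,\sL_t=g^t+\sE^\top(q_2-p^t)+\sL^\top(q_2-\pi_{t-1}q_1).
\]
The right side involves only rows with index below $t$. Therefore
\begin{equation}\label{eq:rowL}
\sL_t=O(\delta^2h^2),
\end{equation}
and $[\sL]\le\delta h$ is preserved for small $\delta$.

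The constants in \eqref{eq:rowE} and \eqref{eq:rowL} come only from (c) and from the orthogonality relations at samples $t$ and $t-1$. They do not depend on $t$, $h$, $\kappa$, $J$, $\ell$ or $\delta$. One absolute choice of $\delta$ therefore closes the induction, and every variance is at least $\frac12$ at every step.\hfill$\square$

\end{document}
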